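# How Soon Can Locally Suboptimal Behavior Emerge? PSPACE-Hardness in Two-Player Finitely Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many repetitions of a two-player game are needed before a subgame-perfect equilibrium can prescribe, in some round, a profile that is not a stage-game Nash equilibrium. Yang and Rinard characterized the games for which this number is finite. Given the extreme equilibria of the stage game, their condition can be checked in polynomial time. We prove that computing the number exactly, for integer payoffs written in binary, is PSPACE-hard. This holds even if the number is known to be finite and all stage-game equilibria are listed in the input.

When player 2 has a unique equilibrium payoff and the extreme equilibria are supplied, we determine the complexity of deciding whether a given horizon suffices. The problem is in P if neither player may mix, NP-complete if only player 1 may mix, and PSPACE-complete if both may mix. Finally, if both may mix and payoffs lie in $\{0,\dots,U\}$, off-Nash play is possible within $U+2$ rounds or never. This bound is optimal up to one round.

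## 1 Introduction

We study how long a repeated game must last before rational players can depart from stage-game equilibrium. Following Yang and Rinard [17], we say that *local suboptimality* occurs in a subgame-perfect equilibrium (SPE) of the $T$-round game $G(T)$ if the profile prescribed after some history is not a Nash equilibrium (NE) of $G$. Let $\tau(G)$ be the least $T$ for which this is possible, with $\tau(G)=\infty$ if there is none. We call $\tau(G)$ the *earliest horizon*.

For two players, [17] gives a condition on $G$ that is equivalent to $\tau(G)<\infty$, and an algorithm that checks it. The only expensive step of that algorithm is the enumeration of the extreme equilibria of $G$. Corollaries 1–3 of [17] give horizons that suffice for local suboptimality, but these need not be the earliest ones. One might hope to sharpen them into an equally usable exact criterion.

**Question 1.** Given $G$, its equilibria and $T$, how hard is it to decide whether $\tau(G)\le T$?

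The sufficient horizons of [17] are ratios. The denominator is the spread of a player's equilibrium payoffs, which need not be an integer even when all payoffs are. This raises a second question.

**Question 2.** How large can a finite $\tau(G)$ be when all payoffs are integers between $0$ and $U$?

### 1.1 Summary of Results

**The lower bound.** Deciding whether $\tau(G)\le T$ is PSPACE-hard for two-player games with binary integer payoffs (Theorem 2). This remains true when $T$ is in unary, $\tau(G)$ is finite, and $G$ has finitely many equilibria, all listed in the input. So the difficulty comes from repetition and not from solving the stage game. Unless NP = PSPACE, the characterization in [17] has no fixed-horizon version with polynomial-size, efficiently checkable certificates.

The same games show that it is PSPACE-hard to decide whether a player can obtain a positive SPE payoff in $G(T)$ (Corollary 1). They also show, unconditionally, that local suboptimality at the earliest horizon can require $2^{\Omega(\tau(G))}$ distinct continuation equilibria (Corollary 2).

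**Pure and mixed strategies.** Call a game *one-sided* if player 2 has exactly one equilibrium payoff. For one-sided games given with their extreme equilibria, we answer Question 1 in the three strategy regimes of [17].

| Who may mix | Deciding $\tau(G)\le T$ | Proof |
|---|---|---|
| neither player | in P | Theorem 1 |
| player 1 only | NP-complete | Theorem 3 |
| both players | PSPACE-complete | Theorems 2 and 5 |

**The worst-case horizon.** If both players may mix and payoffs lie in $\{0,\dots,U\}$, then $\tau(G)\le U+2$ or $\tau(G)=\infty$ (Theorem 4). This holds for every two-player game, whatever the number of actions. For each $U\ge2$, a $2\times2$ game has $\tau(G)=U+1$.

## 2 The Model

A stage game $G$ has a finite set $A_1$ of rows, a finite set $A_2$ of columns, and payoff functions $u_1,u_2$. We write $x\in\Delta A_1$ and $y\in\Delta A_2$ for mixed strategies, and $x(S)$ for the probability of a set $S$. Let $V_i$ be the set of NE payoffs of player $i$, and put

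$$d_i=\max V_i-\min V_i,\qquad v(y)=\max_{i\in A_1}u_1(i,y).$$

In computational problems, payoffs are integers written in binary.

In $G(T)$, payoffs are summed over $T$ rounds. Players observe the realized actions of earlier rounds, and there is no public randomization device. Prepending a round of NE play preserves local suboptimality, so it can occur in $G(T)$ exactly when $T\ge\tau(G)$.

In the *pure-pure* regime neither player may mix, and in the *mixed-pure* regime only player 1 may. We write $\tau^{p,p}$ and $\tau^{m,p}$ for the corresponding earliest horizons. Equilibria, the sets $V_i$ and one-sidedness ($|V_2|=1$) always refer to the regime under discussion. By default, both players may mix.

We use the standard recursive description of SPEs. Choose an SPE of $G(t)$, with payoff vector $w(i,j)$, for every action pair $(i,j)$. Playing $(x,y)$ and then the chosen continuation is an SPE of $G(t+1)$ if and only if $(x,y)$ is an NE of the one-shot game $u+w$. Every SPE arises in this way.

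For a one-sided game, let $Y$ be the set of NE strategies of player 2, and define

$$F_0=\{0\},\qquad F_{t+1}=\Big\{v(y)+\sum_j y_jw_j \;:\; y\in Y,\ w_j\in F_t\Big\}.\tag{1}$$

A *$t$-witness* consists of a non-Nash profile $(x,y)$ allowed in the regime and numbers $w_{ij}\in F_t$, such that

- $y$ is a best response to $x$, and
- every row in the support of $x$ maximizes the *total* $u_1(i,y)+\sum_j y_jw_{ij}$.

**Lemma 1.** *Let $G$ be one-sided in any of the three regimes. Then $F_t$ is the set of payoffs of player 1 in SPEs of $G(t)$ without local suboptimality. The earliest horizon is at most $t+1$ if and only if a $t$-witness exists.*

*Proof.* All SPEs of $G(t)$ without local suboptimality give player 2 the same payoff. Using them as continuations therefore leaves her incentives unchanged.

We prove the first assertion by induction. In such an SPE, the payoff of player 1 equals the total of any row he uses in the first round, so it has the form (1). Conversely, any expression (1) is realized by an NE $(x,y)$ followed by continuations that depend only on the column.

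A $t$-witness now gives an SPE of $G(t+1)$ whose first round is off-Nash. For the converse, take an SPE with local suboptimality at the earliest horizon $s+1\le t+1$. By minimality, its continuations have no local suboptimality, so its first round gives an $s$-witness. Fix $c\in V_1$. Since $F_k+c\subseteq F_{k+1}$, adding $(t-s)c$ to every $w_{ij}$ gives a $t$-witness. ∎

## 3 Motivating Examples

### 3.1 Example Game with Earliest Horizon $U+1$

**Example 1.** Let $U\ge2$ be an integer, and consider the following game.

| | $a_2$ | $b_2$ |
|---|---|---|
| $a_1$ | $(U,1)$ | $(U-1,1)$ |
| $b_1$ | $(0,1)$ | $(0,0)$ |

The equilibria are the profiles $(a_1,y)$ with $y$ arbitrary. Hence the game is one-sided and $F_t=[t(U-1),tU]$. A witness must use $b_1$, which forces player 2 to play $a_2$. Player 1 must then be compensated by $U$, and this is possible exactly when $t\ge U$. Thus $\tau(G)=U+1$.

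### 3.2 Example Coin with Two Biases

In Example 1, only the extremes of $F_t$ matter. If player 1 has to mix, his compensation must be exact, and the arithmetic of $F_t$ matters too.

**Example 2.** Suppose that an equilibrium strategy of player 2 supplies a coin with heads probability $3/16$. Toss it twice, and pay $1$ if a head appears. The expected payment is $87/256$.

Modulo $3$ we have $3/16\equiv0$, and accordingly $87/256\equiv0$. This is the expected payment for a coin that never shows heads. Modulo $5$ we have $3/16\equiv1/2$, and accordingly $87/256\equiv3/4$. This is the expected payment for a fair coin.

So one exact indifference condition can test a continuation plan under several probability laws at once. The lower bound is built on this observation.

## 4 The Pure Strategy Case

Without mixing, a one-sided game needs no exact compensation.

**Theorem 1 (one-sided, pure strategies).** *Let $G$ be one-sided in the pure-pure regime. Let $\gamma$ be the least value of $v(j)-u_1(i,j)$ over non-Nash pairs $(i,j)$ in which $j$ is a best response to $i$. If there is no such pair, or if $d_1=0$, then $\tau^{p,p}(G)=\infty$. Otherwise $\tau^{p,p}(G)=1+\lceil\gamma/d_1\rceil$. In particular, $\tau^{p,p}(G)$ is computable in polynomial time.*

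*Proof.* The extremes of $F_t$ are $t\min V_1$ and $t\max V_1$. So such a pair extends to a $t$-witness exactly when $td_1\ge v(j)-u_1(i,j)$. Apply Lemma 1. ∎

## 5 The General Case

**Theorem 2 (two players, mixed strategies).** *Deciding whether $\tau(G)\le T$ is PSPACE-hard. This holds even when $T$ is in unary, $G$ is one-sided, $\tau(G)<\infty$, and $G$ has finitely many Nash equilibria, all listed in the input.*

The proof passes through a problem about lotteries. A *lottery* $e$ has a reward $r_e\in\mathbb Z_{\ge0}$ and a rational distribution $p_e$ with full support on a finite outcome set $O_e$. Let $L$ be a finite set of lotteries, at least one with reward zero and at least one with positive reward.

A *$t$-policy* chooses a lottery from $L$ in each of $t$ rounds, as a deterministic function of the earlier lotteries and outcomes. Its *value* is its expected total reward. The sets $E_t$ of values satisfy

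$$E_0=\{0\},\qquad E_{t+1}=\Big\{r_e+\sum_{o\in O_e}p_e(o)w_o\;:\;e\in L,\ w_o\in E_t\Big\}.$$

An instance of **Exact Compensation** consists of $L$, a unary integer $N\ge1$, a rational distribution $p_*$ with full support on a finite set $O_*$, and a rational number $z$. It asks whether

$$z=\sum_{o\in O_*}p_*(o)w_o\quad\text{for some } w_o\in E_N .$$

We show that this problem is hard, and then embed it in a stage game.

**Lemma 2.** *Exact Compensation is PSPACE-hard.*

*Proof.* It is PSPACE-complete to decide the truth of

$$\Phi=\exists b_1\forall a_1\cdots\exists b_n\forall a_n\ \varphi,$$

where $\varphi$ is in conjunctive normal form [14]. Put $N=n+1$. We use the following lotteries:

- an *idle* lottery with one outcome;
- for $1\le k\le n$ and $b\in\{0,1\}$, a lottery $e_{k,b}$ of *level* $k$, with outcomes $0,1,\bot$;
- a lottery $f$ of level $n+1$, with one outcome.

Choosing $e_{k,b}$ and observing $a\in\{0,1\}$ represents the assignment $(b_k,a_k)=(b,a)$. The true probabilities and rewards are fixed in Step 2.

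**Step 1: tests.** A *test* $c$ assigns its own probabilities $p_e^c(o)$ to the outcomes, marks one level, and has a target $\beta_c$. Its reward $r_e^c$ is $1$ for lotteries of the marked level and $0$ for all others. A policy *passes* the test if its value under these probabilities and rewards equals $\beta_c$. There are three kinds of tests.

- *The goal test.* Every $e_{k,b}$ gives $0$ and $1$ with probability $1/2$ each. Level $n+1$ is marked, and the target is $1$.
- *Order test $k$, for $1\le k\le n$.* Lotteries of level $k$ give $\bot$ surely, and the others behave as in the goal test. Level $k+1$ is marked, and the target is $0$.
- *The test of a clause $C$.* The lottery $e_{k,b}$ gives $a\in\{0,1\}$ with probability $0$ if $(b_k,a_k)=(b,a)$ makes a literal of $C$ true, and with probability $1/2$ otherwise. The remaining probability goes to $\bot$. Level $n+1$ is marked, and the target is $0$.

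We claim that $\Phi$ is true if and only if some $N$-policy passes every test.

Suppose $\Phi$ is true. Follow a winning existential strategy through levels $1,\dots,n$ and then choose $f$, but stay idle forever once $\bot$ appears. In the goal test, this policy chooses $f$ exactly once. In order test $k$, it never reaches level $k+1$. It chooses $f$ only after a satisfying assignment, and such a history has probability zero in every clause test. So it passes all tests.

Conversely, let $\pi$ pass all tests. Call a history *clean* if it is consistent with $\pi$ and contains no $\bot$. A clean history without a lottery of level $k$ has positive probability in order test $k$. Hence $\pi$ cannot choose level $k+1$ after it. It follows that, along a clean history, $f$ can occur only in round $n+1$, after levels $1,\dots,n$ in this order.

In the goal test, exactly the clean histories have positive probability, and each earns at most $1$. Since the target is $1$, every clean history of length $N$ runs through levels $1,\dots,n+1$. Thus $\pi$ defines each $b_k$ as a function of $a_1,\dots,a_{k-1}$. If a resulting assignment falsified a clause, its history would have positive probability and positive reward in the test of that clause. Hence $\pi$ defines a winning strategy, which proves the claim.

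**Step 2: merging the tests.** Assign the first odd primes $q_c$ to the tests, one to each, and put

$$m_c=q_c^{2N}>N2^N,\qquad M=\prod_c m_c,\qquad Q=2M+1 .$$

Congruences are taken in $\mathbb Z[1/(2Q)]$. This is legitimate because $2Q$ is coprime to $M$. Note that $Q\equiv1\pmod M$.

For $e=e_{k,b}$ and $o\in\{0,1\}$, the Chinese remainder theorem gives an integer $n_{e,o}\in[1,M]$ with $n_{e,o}\equiv p_e^c(o)\pmod{m_c}$ for every $c$. Set $p_e(o)=n_{e,o}/Q$, and give the remaining, positive, probability to $\bot$. For every lottery, choose an integer $r_e\in[0,M-1]$ with $r_e\equiv r_e^c\pmod{m_c}$ for every $c$. The idle reward is zero and $r_f>0$.

The value $\operatorname{val}(\pi)$ of a fixed policy is an integer polynomial in the probabilities and rewards. So it is congruent modulo $m_c$ to the value $\operatorname{val}_c(\pi)$ in test $c$. Both $2^N\operatorname{val}_c(\pi)$ and $2^N\beta_c$ are integers in $[0,N2^N]$, so they are congruent only if they are equal.

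Let $Z$ be the least integer with $Z\ge NMQ^N$ and $Z\equiv\beta_c\pmod{m_c}$ for all $c$. Then $Q^N\operatorname{val}(\pi)$ is an integer in $[0,Z]$, and

$$\pi\text{ passes every test}\iff Q^N\operatorname{val}(\pi)\equiv Z\pmod M.\tag{2}$$

**Step 3: from a congruence to an equality.** Let $S$ be the value of a policy that chooses one lottery of each level, whatever the outcomes. Then $S$ is a positive integer and $0,S\in E_N$. Each test marks exactly one level, so $S\equiv1\pmod M$. Let $\ell$ be the number of binary digits of $Z$, and consider the equation

$$SQ^Nw_0+M\sum_{k=1}^{\ell}2^{k-1}w_k=SZ,\qquad w_0,\dots,w_\ell\in E_N.\tag{3}$$

Suppose $\pi$ passes all tests. Take $w_0=\operatorname{val}(\pi)$, and let $w_k$ be $S$ times the coefficient of $2^{k-1}$ in the binary expansion of $(Z-Q^Nw_0)/M$. This solves (3).

Conversely, reducing (3) modulo $M$ gives $Q^Nw_0\equiv Z$. By (2), every policy of value $w_0$ passes all tests.

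Dividing (3) by the sum of the coefficients on its left side gives $p_*$ and $z$. All numbers have polynomial length and are computable in polynomial time. ∎

The next lemma turns each lottery into a stage-game equilibrium. The main obstacle is that continuation payoffs usually shift a mixed equilibrium slightly, and any such shift is already off-Nash play. We prevent this by fixing each probability with two indifference conditions at very different scales.

**Lemma 3.** *From an instance of Exact Compensation one can compute, in polynomial time, an integer game $G$ and the finite list of all its equilibria, such that $V_2=\{0\}$ and $N+1\le\tau(G)<\infty$. Moreover, $\tau(G)=N+1$ if and only if the instance has a solution.*

*Proof.* The *blocks* are the elements of $L\cup\{*\}$. Take their outcome sets to be disjoint, and put $r_*=0$. Let $R=\max_e r_e$ and $m=\max_e|O_e|$, and let $D$ be a common denominator of all $p_e(o)$. Here $e$ ranges over all blocks. Define

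$$K=NR,\quad H_1=2mK+1,\quad H_2=2H_1KD^{N+1}+1,\quad H_3=R+H_2+|z|+K+1 .$$

For $t\le N$ we have $E_t\subseteq D^{-N}\mathbb Z\cap[0,K]$.

**Actions.** Player 1 has a default row $\diamond$ and a set $I_e$ of rows for each block $e$. The set $I_e$ contains a *base row* $i_e$ and two rows $i_{j,1},i_{j,2}$ for each $j\in O_e$. The set $I_*$ contains two further rows $i_z$ and $i_K$. Arrange each $I_e$ in a cycle, and write $i^+$ for the successor of $i$.

Player 2 has a default column $\diamond$, an *outcome column* for each $j\in\bigcup_eO_e$, and a *guard column* $g_i$ for each row $i\ne\diamond$.

**Payoffs.** Each payoff below is affine in the opponent's mixed strategy, so the formulas define payoff matrices. For player 1,

$$\begin{aligned}
u_1(\diamond,y)&=0,\\
u_1(i_e,y)&=r_e-H_3\,(1-y(O_e)),\\
u_1(i_{j,s},y)&=u_1(i_e,y)-H_s\,(y_j-p_e(j))\qquad(j\in O_e,\ s=1,2),\\
u_1(i_z,y)&=u_1(i_*,y)-z,\\
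u_1(i_K,y)&=u_1(i_*,y)-K.
\end{aligned}$$

By the choice of $H_3$, every row of $I_e$ pays less than $-K$ when $y(O_e)=0$.

For player 2, put $u_2(x,j)=\bar u(x,j)+x(I_*)$, where

$$\bar u(x,\diamond)=0,\qquad \bar u(x,j)=x(I_e)-1\ \ (j\in O_e),\qquad \bar u(x,g_i)=x_i-x_{i^+}-x_\diamond .$$

Her best responses are determined by $\bar u$ alone. Let $x^e$ be uniform on $I_e$, and let $y^e$ be the distribution $p_e$ on the columns $O_e$.

**Claim.** *Let $y$ be a best response to $x$, and let $w_{ij}\in D^{-N}\mathbb Z\cap[0,K]$. Suppose every row used by $x$ maximizes $u_1(i,y)+\sum_jy_jw_{ij}$. Then $(x,y)=(\diamond,\diamond)$, or $(x,y)=(x^e,y^e)$ for some block $e$.*

First suppose that $y$ uses no outcome column. Then every row except $\diamond$ has a negative total, so $x=\diamond$. The only best response to this row is the column $\diamond$.

Now suppose that $y$ uses a column of $O_e$. Comparing this column with $\diamond$ gives $x(I_e)=1$. Comparing it with the guards gives $x_i\le x_{i^+}$ for all $i\in I_e$. Hence $x=x^e$, and all rows of $I_e$ have the same total.

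Put $\delta=y-y^e$, and choose $j\in O_e$ with $|\delta_j|$ maximal. The mass of $y$ outside $O_e$ equals $-\sum_{k\in O_e}\delta_k$, so $\|\delta\|_1\le2m|\delta_j|$. Equating the totals of $i_{j,s}$ and $i_e$ gives

$$H_s\delta_j=W^s\cdot y\qquad(s=1,2),$$

where $W^s$ is the difference of the two corresponding rows of $(w_{ij})$. Its entries lie in $D^{-N}\mathbb Z\cap[-K,K]$.

The equation for $s=2$ gives $|\delta_j|\le K/H_2$. The equation for $s=1$ then gives

$$|W^1\cdot y^e|=|H_1\delta_j-W^1\cdot\delta|\le(H_1+2mK)|\delta_j|\le\frac{2H_1K}{H_2}<D^{-N-1}.$$

But $W^1\cdot y^e$ is an integer multiple of $D^{-N-1}$, so it is zero. Consequently

$$H_1|\delta_j|=|W^1\cdot\delta|\le2mK|\delta_j| .$$

Since $H_1>2mK$, we get $\delta_j=0$, and hence $y=y^e$. This proves the Claim.

**The stage equilibria.** The Claim with $w=0$ lists all candidates. The profile $(\diamond,\diamond)$ is an NE with payoffs $(0,0)$. For every block, $y^e$ is a best response to $x^e$.

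For $e\in L$, every row of $I_e$ pays $r_e\ge0$ against $y^e$, and all other rows pay at most $0$. So $(x^e,y^e)$ is an NE with payoffs $(r_e,0)$. The profile $(x^*,y^*)$ is not an NE, because it uses the row $i_K$, which pays $-K$.

Thus $V_2=\{0\}$. The default equilibrium contributes nothing to (1) beyond what a lottery of reward zero contributes. Hence $F_t=E_t$ for all $t$.

**The earliest horizon.** Let $t\le N$. By the Claim, every $t$-witness has profile $(x^*,y^*)$. Write $\bar w_i=\sum_jy^*_jw_{ij}\in[0,tR]$. Indifference among $i_*$, $i_K$ and $i_z$ says that

$$\bar w_{i_K}-\bar w_{i_*}=NR,\qquad \bar w_{i_z}-\bar w_{i_*}=z .$$

The first equation forces $t=N$ and $\bar w_{i_*}=0$. The second then says that the continuation payoffs of row $i_z$ solve the instance.

Conversely, take a solution $(w_o)$. Set $w_{i_z,o}=w_o$ and $w_{i_K,o}=K$ for $o\in O_*$, and set all other $w_{ij}$ to $0$. All these numbers lie in $E_N$. Against $y^*$, every row of $I_*$ has total $0$ and no row has a larger total. So this is an $N$-witness. By Lemma 1, $\tau(G)\ge N+1$, with equality exactly when a solution exists.

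To see that $\tau(G)<\infty$, pair a base row with a pure best response to it. This profile is not an NE. It becomes a $t$-witness for large $t$ if that row receives $tR$ and all other rows receive $0$.

Finally, multiply $u_1$ by a common denominator of its entries. This changes neither the equilibria nor $\tau(G)$. Since $N$ is in unary, the construction takes polynomial time. ∎

*Proof of Theorem 2.* Compose Lemmas 2 and 3, and take $T=N+1$. ∎

The construction has two further consequences.

**Corollary 1.** *Under the restrictions of Theorem 2, it is PSPACE-hard to distinguish the case where every SPE of $G(T)$ gives player 2 total payoff $0$ from the case where some SPE gives her $1$.*

*Proof.* If $\tau(G)>T$, she receives $0$ in every round of every SPE. Otherwise the witness above gives her $u_2(x^*,y^*)=1$ in the first round and $0$ afterwards. ∎

In the two-player equilibria constructed in the proofs of [17], later play depends only on the first one or two rounds. Such equilibria cannot always attain the earliest horizon.

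**Corollary 2.** *For every $k\ge1$ there is a one-sided game $G$ of size polynomial in $k$, with $\tau(G)=2k+2$, that has the following property. Every SPE of $G(2k+2)$ with local suboptimality has at least $2^k$ distinct continuation strategy profiles after round $k+1$.*

*Proof.* Apply the reduction with $n=2k$ and with $\varphi$ expressing that $b_{k+l}=a_l$ for $1\le l\le k$. The formula $\Phi$ is true, so $\tau(G)=2k+2$.

An SPE as in the statement gives an $N$-witness, and hence a solution of (3). Consider its continuation of value $w_0$. Follow the histories in which player 1 always realizes the base row, or the default row, of the prescribed equilibrium. Read $(x^e,y^e)$ as the lottery $e$, and the default equilibrium as idle. This defines a policy of value $w_0$, which therefore passes all tests.

After the outcomes $a\in\{0,1\}^k$, this policy chooses $e_{k+l,a_l}$ in its round $k+l$, as long as $\bot$ has not occurred. Suppose $a$ and $a'$ first differ at position $l$. Their continuations can be followed along the same $l-1$ action pairs, and then they prescribe different equilibria. So the $2^k$ continuations are distinct. ∎

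## 6 The Pure Strategy Against Mixed Strategy Case

If player 2 cannot mix, exact compensation may still be needed, but she no longer supplies random outcomes.

**Theorem 3 (one-sided, only player 1 mixes).** *For games that are one-sided in the mixed-pure regime, deciding whether $\tau^{m,p}(G)\le T$ is NP-complete. This holds for unary and binary $T$, whether or not the extreme equilibria are supplied.*

*Proof.* Here $Y$ is a set of columns, computable by linear programming, and

$$F_t=\Big\{\sum_{j\in Y}n_jv(j)\;:\;n_j\in\mathbb Z_{\ge0},\ \sum_jn_j=t\Big\}.$$

To certify a $(T-1)$-witness, give its column $j$, the support $S$ of $x$, and the multiplicities that represent each $w_{ij}$. The verifier checks that the rows of $S$ have maximal total and that one of them is not a best response to $j$. It then checks by linear programming that $j$ is a best response to some $x$ with support $S$. So the problem is in NP.

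For hardness, we reduce from the NP-complete problem Exact Cover by 3-Sets [6]. Let the universe be $\{0,\dots,3N-1\}$. Give each triple $e$ a lottery with one outcome and reward $\sum_{a\in e}(N+1)^a$, and add an idle lottery. Take $|O_*|=1$ and $z=\sum_{a<3N}(N+1)^a$. A sum of $N$ rewards produces no carries in base $N+1$. Hence $z\in E_N$ exactly when an exact cover exists.

Apply Lemma 3. In every equilibrium, and in every $t$-witness with $t\le N$, player 2 plays a pure strategy. So the sets $F_t$ and these witnesses are unchanged in the mixed-pure regime. Therefore $\tau^{m,p}(G)\le N+1$ exactly when a cover exists. ∎

## 7 Effect of the Payoff Range on the Earliest Horizon

From now on both players may mix. Although $\tau(G)$ is hard to compute, its largest finite value can be determined almost exactly.

**Theorem 4 (two players, worst-case horizon).** *Let $G$ have payoffs in $\{0,\dots,U\}$, where $U\ge1$. If $\tau(G)<\infty$, then $\tau(G)\le U+2$.*

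By Example 1, the bound cannot be lowered by more than one.

Call $G$ *column-closed* if, for every NE $(x,y)$ and every column $j$ used by $y$, the profile $(x,j)$ is also an NE. In that case $(x,y')$ is an NE for every $y'$ supported within the support of $y$, and

$$v(y')=\sum_jy'_jv(j).\tag{4}$$

In particular, $\min V_1$ and $\max V_1$ are then attained at pure columns, so they are integers.

**Lemma 4.** *Let $G$ have payoffs in $\{0,\dots,U\}$ and not be column-closed. Suppose $G(t)$ has SPEs that give player 1 the payoffs $c,c+\theta,\dots,c+U\theta$, where $0<\theta\le1$. Then $\tau(G)\le t+1$.*

*Proof.* Take an NE $(x,y)$ and a column $j$ used by $y$ such that $(x,j)$ is not an NE. Every point of the segment from $y$ to $j$ is a best response to $x$. Let $y'$ be the point of this segment closest to $j$ for which $(x,y')$ is an NE. Put $y''=(1-\theta)y'+\theta j$. Then $(x,y'')$ is not an NE.

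Play $(x,y'')$ in the first round. After row $i$, continue with the SPE that pays player 1 the amount $c+\theta(U-u_1(i,j))$. Row $i$ then has total

$$(1-\theta)u_1(i,y')+c+\theta U,$$

which is maximal on the support of $x$. The continuation does not depend on the column, so $y''$ remains optimal for player 2. ∎

*Proof of Theorem 4.* With $k$ later rounds, we can give player 1 a *bonus* in $\{0,d_1,\dots,kd_1\}$ that depends on his first-round row. To do so, vary how many of these rounds use his best NE rather than his worst. This does not affect the incentives of player 2. She can be given bonuses in the same way, in separate rounds.

Suppose that $U+2<\tau(G)<\infty$. If $d_1=d_2=0$, backward induction gives $\tau(G)=\infty$. So by symmetry we may assume that $d_1>0$.

**Step 1: every positive $d_i$ is at least $1$.** If $0<d_1<1$, then $G$ is not column-closed. Lemma 4 with $\theta=d_1$ and $t=U$ gives $\tau(G)\le U+1$, a contradiction. The argument for $d_2$ is symmetric.

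**Step 2: profiles that must be equilibria.** Let $y$ be a best response to $x$. Suppose that $x$ is pure, or that it uses exactly two rows whose payoffs against $y$ differ by $0$ or by $d_1$. We claim that $(x,y)$ is an NE.

Give each used row the bonus $Ud_1$, add $d_1$ for the worse row if there is one, and give unused rows nothing. Since $Ud_1\ge U$, this sustains $(x,y)$ in the first round of $G(U+2)$. As $\tau(G)>U+2$, the claim follows.

**Step 3: mixing two rows.** Fix rows $i\ne i'$. Put $x_\lambda=(1-\lambda)i+\lambda i'$ and $g(y)=u_1(i',y)-u_1(i,y)$. Let

$$\Gamma=\{g(y): y\text{ is a best response to }x_\lambda\text{ for some }0<\lambda<1\}.$$

The set of best responses to $x_\lambda$ is convex. It is constant between finitely many breakpoints, and at a breakpoint it contains the sets on both sides. Hence $\Gamma$ is an interval.

For $\lambda$ near $0$, a best response $y$ to $x_\lambda$ is also a best response to $i$, so $g(y)\le0$ by Step 2. Likewise $g(y)\ge0$ for $\lambda$ near $1$. Thus $0\in\Gamma$, and Step 2 yields an NE in which player 1 uses exactly $i$ and $i'$.

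If $d_1$ or $-d_1$ were in $\Gamma$, Step 2 would yield an NE whose two rows have different payoffs. Therefore $\Gamma\subseteq(-d_1,d_1)$.

**Step 4: the case $d_2=0$.** Write $V_2=\{c\}$. By Step 2, $\max_ju_2(i,j)=c$ for every row $i$. In the NE from Step 3, player 2 earns $c$, so every column she uses is a best response to both rows. Thus any two rows share a best response.

If every row had a unique best response, one column would be strictly dominant, and $d_1$ would be $0$. So some row $i$ has two best responses $j\neq j'$, say with $u_1(i,j)\le u_1(i,j')$. By Step 2, $(i,y)$ is an NE for every mixture $y$ of these columns.

Follow $j'$ by $U$ rounds of player 1's best NE, and follow $j$ by $U$ rounds of his worst. Varying $y$ shows that $F_{U+1}$ contains an interval of length $U$. Continuations from this interval can equalize the totals of all rows against any strategy of player 2.

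Since $\tau(G)<\infty$, Lemma 1 provides a non-Nash profile in which player 2 best responds. This profile now extends to a $(U+1)$-witness, a contradiction.

**Step 5: the case $d_2\ge1$.** At a pure pair, let $\gamma_1,\gamma_2\in[0,U]$ be the players' gains from their best deviations. Bonuses sustain the pair with $\lceil\gamma_1/d_1\rceil+\lceil\gamma_2/d_2\rceil$ later rounds. This number is at most $U+1$ if $\gamma_1\le d_1$ or $\gamma_2\le d_2$, so every such pair is an NE.

Some pure pair $(i,j)$ is not an NE, since otherwise every profile would be one. Its gains satisfy $\gamma_1>d_1$ and $\gamma_2>d_2$. Let $i'$ be a best response to $j$. Then $(i',j)$ is an NE.

In Step 3, take a pure best response $j'$ to $x_\lambda$ with $\lambda$ near $1$. Then $(i',j')$ is an NE. The gain of player 1 at $(i,j')$ is $g(j')<d_1$, so $(i,j')$ is an NE as well.

Let $x$ put probability $d_2/\gamma_2$ on $i$ and the rest on $i'$. Let $y$ put probability $d_1/\gamma_1$ on $j$ and the rest on $j'$. Against $y$, row $i'$ is a best response and row $i$ falls short by exactly $d_1$. Against $x$, column $j'$ is a best response and column $j$ falls short by exactly $d_2$.

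A bonus $d_1$ for $i$ and a bonus $d_2$ for $j$ sustain this non-Nash profile. Hence $\tau(G)\le3\le U+2$, a contradiction. ∎

## 8 Computational Aspects

We now match the lower bound of Theorem 2. We use the following description of equilibria [2]. An integer bimatrix game has finitely many *extreme equilibria*, all rational. A profile is an NE if and only if it lies in $\operatorname{conv}X\times\operatorname{conv}X'$ for some sets $X,X'$ such that every pair in $X\times X'$ is an extreme equilibrium.

**Theorem 5 (one-sided, mixed strategies).** *Given a one-sided game $G$, its list of extreme equilibria, and $T$ in unary or binary, deciding whether $\tau(G)\le T$ is PSPACE-complete.*

For binary $T$, the recursion (1) has exponential depth. The next lemma shows that such depth matters only for column-closed games.

**Lemma 5.** *Let $G$ be one-sided, with payoffs in $\{0,\dots,U\}$ and $d_1>0$. If $G$ is not column-closed, then $\tau(G)\le2\lceil\log_2U\rceil+2$.*

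*Proof.* Some NE $(x,y)$ has $0<y_j<1$ for some column $j$. Put $s=\lceil\log_2U\rceil$. Play $(x,y)$ for $2s$ rounds, and record the rounds in which $j$ occurs. There are $\binom{2s}{s}\ge U$ patterns with exactly $s$ occurrences. They have a common probability $\rho>0$, and so $U\rho\le1$.

In one further round, play the best NE of player 1 after $k$ chosen patterns among these, and his worst NE otherwise. This is an SPE, because the continuations depend only on columns and $G$ is one-sided. For $k=0,\dots,U$, his payoffs form a progression with step $\rho d_1\le\rho U\le1$. Apply Lemma 4 with $t=2s+1$. ∎

*Proof of Theorem 5.* Hardness is Theorem 2, since in a game with finitely many equilibria all of them are extreme.

For membership, shift the payoffs into $\{0,\dots,U\}$ and put $t=T-1$. If $d_1=0$, reject. For each $x$ that appears in the list, let $Y_x$ be the set of $y$ such that $(x,y)$ is listed. Then $Y=\bigcup_x\operatorname{conv}Y_x$, and $v(y)=u_1(x,y)$ is linear on $\operatorname{conv}Y_x$.

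We construct a family $\mathcal I_t$ of closed intervals whose union is $F_t$. Their endpoints will have polynomial length, and membership in $\mathcal I_t$ will be decidable in polynomial space.

**Case (a): $G$ is not column-closed.** If $T\ge2\lceil\log_2U\rceil+2$, accept by Lemma 5. Otherwise $t$ is polynomially bounded. Put $\mathcal I_0=\{[0,0]\}$. Let $\mathcal I_{k+1}$ consist of the intervals

$$\Big[\min_{y\in Y_x}\Big(v(y)+\sum_jy_j\alpha_j\Big),\ \max_{y\in Y_x}\Big(v(y)+\sum_jy_j\beta_j\Big)\Big],$$

where $x$ is listed and $[\alpha_j,\beta_j]\in\mathcal I_k$ for each $j$. This interval is the image of the connected set $\operatorname{conv}Y_x\times\prod_j[\alpha_j,\beta_j]$ under the map in (1). By induction, $\bigcup\mathcal I_k=F_k$.

Let $D$ be a common denominator of the listed strategies. The endpoints in $\mathcal I_k$ lie in $D^{-k}\mathbb Z\cap[0,kU]$. So membership can be tested by trying all choices recursively, with depth $t$ and polynomial space at each level.

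**Case (b): $G$ is column-closed.** Put $v^-=\min V_1$ and $v^+=\max V_1$. Let $P_k$ be the set of sums of $k$ numbers $v(j)$ with $j\in Y$ pure, repetitions allowed. Let $\mathcal I_t$ consist of the points of $P_t$ and the intervals

$$[\,a+v(j)+kv^-,\ a+v(j')+kv^+\,].$$

Here $0\le k<t$ and $a\in P_{t-k-1}$. The columns $j\ne j'$ are used by a common element of $Y$, and $v(j)\le v(j')$.

Each such interval lies in $F_t$. Indeed, first play pure columns worth $a$ in total. Then mix $j$ and $j'$ in any proportion, with continuations $kv^-$ and $kv^+$ respectively.

Conversely, expand an element of $F_t$ by (1) until the first non-pure $y$. If there is none, the element lies in $P_t$. Otherwise, by (4), it equals $a+\sum_jy_j(v(j)+w_j)$ with $w_j\in[kv^-,kv^+]$. It therefore lies in the interval given by two distinct columns that minimize and maximize $v$ on the support of $y$.

Membership in $\mathcal I_t$ is in NP, since the multiplicities in $a$ can be written in binary. Which of the two cases applies can be checked on the listed equilibria.

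**Searching for a witness.** Enumerate all nonempty $S\subseteq A_1$ and $J\subseteq A_2$, all rows $i_0\in S$ and $i_1\in A_1$, and all choices of $[\alpha_{ij},\beta_{ij}]\in\mathcal I_t$. For each choice, test two conditions.

1. Some $x$ with support $S$ has every column of $J$ as a best response.
2. Some $y\in\Delta J$ and $c\in\mathbb R$ satisfy $u_1(i_0,y)<u_1(i_1,y)$ and

$$u_1(i,y)+\sum_jy_j\alpha_{ij}\le c\quad(i\in A_1),\qquad c\le u_1(i,y)+\sum_jy_j\beta_{ij}\quad(i\in S).$$

Both are linear feasibility problems. Some choice passes both exactly when a $t$-witness exists. The enumeration uses polynomial space, and Lemma 1 completes the proof. ∎

*Remark.* The games in Theorem 2 are degenerate and have exponentially large payoffs, and the hardness concerns the exact horizon. We do not determine the complexity of approximating $\tau(G)$. We also leave open whether the PSPACE upper bound holds when both players have several equilibrium payoffs, or when the extreme equilibria are not supplied.

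## 9 Related Work

The closest work is that of Yang and Rinard [17]. They introduced local suboptimality and the three regimes, characterized finiteness of the earliest horizon, and gave a family in which it grows linearly with the payoffs. Lemma 1 makes their backward-induction argument quantitative, in the recursive style of Abreu, Pearce and Stacchetti [1]. The upper bound in Theorem 1 is theirs. Their mixed-pure characterization already involves exact sums of equilibrium payoffs, and Steps 3 and 4 in the proof of Theorem 4 adapt ideas from their mixed-strategy proof. They prove no complexity lower bound for the horizon.

The finite-horizon folk theorems of Benoît and Krishna [3], Smith [13] and Gossner [8] describe average payoffs as $T$ grows. They do not decide what is possible at a given horizon. For infinitely repeated two-player games with average payoffs, Littman and Stone [9] compute one Nash equilibrium in polynomial time.

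Gilboa and Zemel [7] and Conitzer and Sandholm [5] proved NP-hardness for equilibria with prescribed properties. This gives NP-hardness of SPE payoff questions already at $T=1$. That source of hardness disappears when the equilibria are listed, whereas Corollary 1 gives PSPACE-hardness in that setting. Our default actions, which absorb unintended profiles, follow the pattern of these reductions.

PSPACE-hardness is familiar in models with states. Papadimitriou and Tsitsiklis [11] proved it for partially observable Markov decision processes. Van der Vegt, Jansen and Junges [15] proved it for processes with multiple environments, together with an exponential memory bound. Our use of one test per clause comes from these reductions. Chatterjee, Forejt and Wojtczak [4] study exact reward targets in discounted decision processes, and Rajasekaran and Vardi [12] study the verification of a given profile in finite-horizon games with states. Recursion (1) also resembles circuits over sets of integers, for which PSPACE-hardness is known [10, 16].

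A repeated game has no hidden environment, no state transitions and no circuit wiring, since the same matrix is played in every round. Lemma 2 replaces that structure by the residues of one expected payoff, and Lemma 3 makes that payoff decide whether local suboptimality can occur.
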